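# A Hardness Result for the Blotto Game on Seven Battlefields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-player continuous Blotto game with symmetric values and budgets $T_A\ge T_B$. Perchet, Rigollet and Le Gouic sample from an $\varepsilon$-optimal strategy when no battlefield carries more than a fraction $T_B/(2T_A)$ of the total value. Under that condition, the running time has since been made polynomial in $\log(1/\varepsilon)$. We show that the fraction cannot be doubled, even on seven battlefields. With the bound $T_B/T_A$, no sampler for the richer player has worst-case running time polynomial in the input length and $\log(1/\varepsilon)$, unless the polynomial hierarchy collapses. On the same games, approximating the value to a precision given in binary is #P-hard. Both results hold for every fixed odd number $n\ge7$ of battlefields and every $\delta>0$, with values within a factor $n-1+\delta$ of each other. For a factor $n-1$, with ties awarded to the richer player, the value has a closed form.

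## 1 Introduction

In 1921, Borel [4] proposed a game in which two players secretly divide their budgets among several battlefields, and each battlefield goes to the larger allocation. Two features govern its analysis:

1. *Additive payoffs:* the payoff of a mixed strategy depends only on its marginals.
2. *Hard budgets:* the marginals must be coupled so that no draw exceeds the budget.

Perchet, Rigollet and Le Gouic [10] turned this separation into an algorithm. They take the marginals of the Lotto game [7], in which budgets bind only in expectation, and group them into four variables. They then couple these variables numerically. The grouping is what allows them to avoid the hardness of couplings with many marginals. One may therefore hope that any Blotto game with a bounded number of battlefields is easy to solve to high precision. The purpose of this paper is to show that it is not.

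**Prior work.** Consider two players who agree on the values $v_i$ of the $n$ battlefields.

- *Explicit solutions.* These are known for two battlefields [6, 8] and for equal values [12].
- *Algorithms.* The Lotto marginals can be coupled if and only if
$$\frac{\max_i v_i}{\sum_i v_i}\le \frac{T_B}{2T_A},\tag{1}$$
and the sampler of [10] then uses $\tilde O(n^2+\varepsilon^{-4})$ operations. Under (1), Bichler and Ghosh [2] give a sampler whose bit complexity is polynomial in the input length and $\log(1/\varepsilon)$. Without (1), they give an algorithm polynomial in the input length and $1/\varepsilon$.
- *Lower bounds.* Discrete Blotto games are PPAD-hard with three players, with player-specific values, or with more general battlefield payoffs [3, 11]. None of these results concerns the two-player constant-sum game.

**Our contributions.** We prove that the dependence on $\log(1/\varepsilon)$ is lost once the right-hand side of (1) is doubled. On seven battlefields, the value is then #P-hard (Theorem 9). Moreover, a fast sampler for the richer player would collapse the polynomial hierarchy (Theorem 10). The second statement does not follow from the first, since one can often sample from a distribution whose probabilities are #P-hard to compute.

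The hard games lie next to games with explicit solutions. Write $v_{\max}$ and $v_{\min}$ for the extreme values.

| Parameter | Closed-form value, ties to $A$ (Proposition 11) | Hard for each odd $n\ge7$ and $\delta>0$ |
|---|---|---|
| $v_{\max}/\sum_i v_i$ | $\le \frac{T_B}{T_A+T_B}$ | $\le\frac{n}{n-1}\cdot\frac{T_B}{T_A+T_B}$ |
| $v_{\max}/v_{\min}$ | $\le n-1$ | $\le n-1+\delta$ |

The middle column is a short extension of Roberson's constructions [12], included to show that the hardness thresholds are sharp. Our lower bounds use exponentially small $\varepsilon$, in keeping with the approximation scheme of [2]. They leave open $3\le n\le6$, samplers for the poorer player, and samplers that are fast only in expectation.

The proof solves a family of Blotto games exactly. Candidate marginals are read from a weighted tree, which generalizes the two-battlefield ladders of [6] and resembles the tree of a Tunstall code [15]. The main work is to modify these marginals so that they can be coupled, without changing the payoff they guarantee. We then store a whole graph in the digits of two battlefield values. The passage from sampling to counting follows the use of Stockmeyer's and Toda's theorems in quantum sampling [1].

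Section 2 introduces the tree, Section 3 constructs the coupling, and Section 4 proves the lower bounds. The closed forms and three elementary proofs are in the appendix.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $x^+=\max(x,0)$, and $\delta_x$ is the unit mass at $x$. The *law* of a variable under a finite measure is the image measure, without normalization.

## 2 Solutions for Blotto and deficit games

### 2.1 The Blotto game

Players $A$ and $B$ choose vectors in $\mathbb R_+^n$ with sums at most $T_A$ and $T_B$. We take $T_B=1$ and do not normalize the values. Each player earns the total value of the battlefields she wins. Ties may be broken by any rule, except in Appendix A.

Let $\mathrm{Val}$ denote the value of the game for $B$. A strategy of $A$ is *$\varepsilon$-optimal* if no allocation of $B$ earns more than $\mathrm{Val}+\varepsilon$ against it in expectation.

A *fast sampler* is a probabilistic Turing machine that receives rational game data and $\varepsilon$ in binary, and always halts in polynomial time. It outputs a feasible allocation for $A$ whose distribution is $\varepsilon$-optimal.

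### 2.2 The associated deficit game

Fix an integer $M\ge1$. In the *deficit game*, $A$ chooses $z\in\mathbb Z_+^n$ and $B$ chooses $y\in\mathbb Z_+^n$, both with sum $M$. Player $B$ earns
$$\sum_i v_i\mathbf 1\{y_i+z_i>M\}.$$
Here $z_i$ measures how far $A$ falls short of securing battlefield $i$.

**Lemma 1.** *Suppose that $\frac{M-1}{M}<n-T_A<\frac M{M+1}$. Then the Blotto game and the deficit game have the same value. A polynomial-time map on allocations sends $\varepsilon$-optimal strategies of $A$ in the first game to $\varepsilon$-optimal strategies in the second. If ties go to $A$, the second inequality may be an equality.*

The proof is a rounding argument, given in Appendix B.1.

Let $k=n-1$ and number the battlefields $0,\dots,k$. Until the appendix, we assume that
$$v_0=1,\qquad w_i:=1/v_i,\qquad W:=\sum_{i=1}^k w_i<1 .$$
We identify a strategy of $A$ with $z\in\mathbb Z_+^k$ such that $|z|:=z_1+\dots+z_k\le M$. For $0\le t\le M$ and $i\in[k]$, let $(t,i)$ be the strategy of $B$ with $y_0=t$ and $y_i=M-t$. It earns $1-g_{t,i}(z)$, where
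$$g_{t,i}(z)=\mathbf 1\{|z|\ge t\}-v_i\mathbf 1\{z_i>t\}.$$

### 2.3 From trees to Blotto

Given $N\ge1$, label the finite words over the alphabet $[k]$ by
$$\ell(\emptyset)=N,\qquad \ell(\omega i)=w_i(\ell(\omega)-1).$$
For $\omega=i_1\cdots i_j$, induction gives
$$\ell(\omega)-1=w_\omega(N-s_\omega),\qquad w_\omega=\prod_{l=1}^jw_{i_l},\qquad s_\omega=\sum_{m=0}^j\prod_{l=1}^m v_{i_l}.\tag{2}$$
Only finitely many labels are positive. Let $\mathcal T=\{\omega:\ell(\omega)>1\}$, which is closed under prefixes, and let $L=|\mathcal T|$. A *leaf* is a word $\omega i\notin\mathcal T$ with $\omega\in\mathcal T$. For $u>0$ put $K(u)=\#\{\omega:\ell(\omega)\ge u\}$, and define
$$\Phi(N)=\int_0^1K(u)\,du=\sum_\omega\min\{1,\ell(\omega)^+\}.$$
For $N>1$, this equals $L$ plus the sum of the labels of the leaves.

Define also $q(u)=1$ for $u\le1$, and $q(u)=\sum_iw_i\,q(w_i(u-1))$ for $u>1$. By induction on $\lceil u\rceil$, the function $q$ is positive and nonincreasing, and $q(u)\le W$ for $u>1$. The function $\Phi$ is continuous, unbounded and piecewise linear, with $\Phi(1)=1$ and slope $\sum_{\text{leaves}}w_\omega=q(N)$. Hence
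$$\Phi(N)=M+1\tag{3}$$
has a unique solution. Unless stated otherwise, $N$ denotes this solution.

**Lemma 2.** *Player $B$ can guarantee $1-1/N$ in the deficit game.*

*Proof.* List $\mathcal T$ as $\omega_0=\emptyset,\omega_1,\dots,\omega_{L-1}$ by nonincreasing label. Note that $L\le M$ by (3). Write $q(\omega)$ for $q(\ell(\omega))$. Set $q_t=q(\omega_t)$ for $t<L$ and $q_t=1$ for $L\le t\le M$, so that $q_t$ is nondecreasing.

Give the pair $(t,i)$ the *price* $q(\omega_ti)$ if $t<L$, and $1/W$ otherwise. Let $\beta_{t,i}$ be $w_i$ times this price, so that $\sum_i\beta_{t,i}=q_t$. Say that $z$ *selects* the pairs $(t,i)$ with $t<z_i$, and for $t<L$ identify $(t,i)$ with the word $\omega_ti$. Then
$$\mathrm{ex}(z):=q_0-\sum_{t,i}\beta_{t,i}\,g_{t,i}(z)=(\text{total price selected by }z)-(q_1+\dots+q_{|z|}).\tag{4}$$
The nonempty words of $\mathcal T$ have prices $q_1,\dots,q_{L-1}$, and every other pair has price at least $1$. Any $|z|$ distinct pairs therefore cost at least $q_1+\dots+q_{|z|}$. Thus $\mathrm{ex}(z)\ge0$.

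For $\omega\in\mathcal T$ we have $\sum_i\ell(\omega i)q(\omega i)=(\ell(\omega)-1)q(\omega)$. Summing over $\mathcal T$, cancelling, and using (3) gives
$$Nq_0=\sum_{t<L}q_t+\sum_{\text{leaves}}\ell(\omega)=\sum_{t=0}^Mq_t=\sum_{t,i}\beta_{t,i}.\tag{5}$$
So $\beta/(Nq_0)$ is a probability distribution, and it holds the expectation of $g$ to at most $1/N$. ∎

To match this bound, player $A$ needs the following object.

**Definition 3.** A measure $\mu=\mu'+\pi$ on $\mathbb Z_+^k$ is *balanced* if $\mu'$ has mass $N-1$, $\pi$ has mass $1$, and
$$\mu(z_i=t+1)=w_i\,\mu'(|z|=t)\qquad\text{for all }t\ge0,\ i\in[k].$$

**Lemma 4.** *Suppose that $\mu$ is balanced, that $|z|=M$ on the support of $\pi$, and that $|z|\le M$ and $\max_iz_i\le M/2$ on the support of $\mu$. Then the deficit game has value $1-1/N$.*

*Proof.* For $0\le t\le M$, balance gives $v_i\mu(z_i>t)=\mu(|z|\ge t)-1$, that is, $\int g_{t,i}\,d\mu=1$. Let $y$ be any strategy of $B$, and let $i\in[k]$ maximize $y_i$. Every other battlefield in $[k]$ receives at most $M/2$, so $B$ loses it. Winning $i$ requires $z_i>M-y_i\ge y_0$. Hence $y$ earns at most $1-g_{y_0,i}(z)$, whose mean under $\mu/N$ is $1-1/N$. Lemma 2 gives the reverse bound. ∎

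One balanced measure is always available. Let $\mu^0$ be the image of Lebesgue measure on $(0,N]$ under
$$z_i(u)=K(1+v_iu)=\#\{\omega:\ell(\omega i)\ge u\},$$
and let $\pi^0$ be the part that comes from $(0,1]$. Since $|z(u)|=K(u)-1$, the change of variable $u\mapsto1+v_iu$ shows that $\mu^0$ is balanced. By (3), $|z|$ has mean $M$ under $\pi^0$. As in the passage from Lotto to Blotto, the constraint holds in expectation and must be made to hold on every draw.

## 3 An exactly solvable family of games

### 3.1 The instances

Fix an even integer $k\ge6$ and a rational $v>k$. Let $d$ be a sufficiently large integer and put $\theta=2^{-d^2}$. We write $O^*(x)$ for a quantity bounded in absolute value by $C^dx$, where $C$ depends only on $k$ and $v$.

Choose $a_1=0$, $a_2,\dots,a_{k-2}\in[0,4d]$ and $\gamma\in[\frac1{2d},\frac1d]$. Set
$$v_i=v(1+\theta a_i)\quad(1\le i\le k-2),\qquad v_{k-1}=v_k=\frac v{1-\gamma}.$$
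Then $k/(2v)\le W\le k/v<1$. We call $1,\dots,k-2$ the *coding letters* and $k-1,k$ the *slack letters*. A *coding word* uses only coding letters.

Let $e_j=1+k+\dots+k^j$ be the number of words of length at most $j$, with $e_{-1}=0$. Put
$$D_j=2k^{j-1},\qquad M=e_d-1-(k-2)D_{d-1},\qquad T_A=k+\frac2{2M+1}.$$
These budgets satisfy the hypothesis of Lemma 1.

Two sequences describe the labels. The first is $\lambda_j=1+v+\dots+v^{d-j}$, with $\lambda_{d+1}=0$. The second is
$$p_0=0,\qquad p_j=(1-2\gamma/k)\,p_{j-1}+\gamma\lambda_jv^{j-d}.$$
Since $1\le\lambda_jv^{j-d}\le6/5$, we have $p_1\ge\gamma$ and $p_d\le6\gamma d/5$. If $p_{j-1}\ge1$ then $p_j\ge1$, and otherwise $p_j-p_{j-1}\ge\gamma(1-2/k)$. Thus the sequence is increasing whenever $p_d<1$, and
$$p_d\le\tfrac35\ \text{ if }\gamma=\tfrac1{2d},\qquad p_d\ge1-\tfrac2k+\tfrac2{kd}\ \text{ if }\gamma=\tfrac1d.\tag{6}$$

**Lemma 5.** *Let $N=\lambda_0+O^*(\theta)$, not necessarily solving (3). There is a positive $\eta=O^*(\theta)$ with the following properties. Put $b_j=\lambda_j-v^{d-j}\eta$ for $j<d$, $b_d=1$, $c_j=\lambda_j+\eta$ for $j\le d$, and $c_{d+1}=0$. Then, for $j\in[d]$:*

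1. *Coding words of length $j$ satisfy $|\ell(\omega)-\lambda_j|<\eta$.*
2. *All other words of length $j$ satisfy $c_{j+1}<\ell(\omega)<b_j$.*
3. *$\sum_{|\omega|=j}(\lambda_j-\ell(\omega))=D_jv^{d-j}p_j+O^*(\theta)$.*

The proof is in Appendix B.2. The lemma shows that $\mathcal T$ consists of all words shorter than $d$ and some coding words of length $d$. Consequently,
$$\Phi(N)=\Lambda(N)-(1-W)H(N),\tag{7}$$
where
$$H(N)=\sum_{|\omega|=d}(\ell(\omega)-1)^+=O^*(\theta),\qquad\Lambda(N)=e_{d-1}+\sum_{|\omega|=d}\ell(\omega).$$
The term $\Lambda$ is easy to compute, because the sums $S_j=\sum_{|\omega|=j}\ell(\omega)$ obey $S_j=W(S_{j-1}-k^{j-1})$. By part 3,
$$\Lambda(N)-(M+1)=D_d\left(1-\tfrac2k-p_d\right)+O^*(\theta).\tag{8}$$
The term $H$ will carry the counting problem.

### 3.2 The coupling

**Proposition 6.** *If the solution of (3) satisfies $N=\lambda_0+O^*(\theta)$, then $\mathrm{Val}=1-1/N$.*

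The proof occupies the rest of this section. Let $G_j=(c_{j+1},b_j]$ for $j\in[d]$, and let $\mu_j^0$ be the part of $\mu^0$ that comes from $G_j$. We replace each $\mu_j^0$ by a measure $\mu_j$ of the same mass, and keep the rest of $\mu^0$. Since $G_d=(0,1]$, the measure $\mu_d$ will be $\pi$.

At level $j$ we use the coordinates $\zeta_i=e_{j-1}-z_i$. Their *total* is $\sum_i\zeta_i=e_j-1-|z|$. Let $\nu_j^0$ and $\nu_j$ be the laws of the total under $\mu_j^0$ and $\mu_j$. We write $\doteq$ for equality of measures on $\mathbb Z\setminus\{0\}$.

#### Step 1: a sufficient condition for balance

Let $2\le j\le d$. Under $\mu_j^0$, the law of $\zeta_i$ is the image of $w_i\,du$ on $(1+v_ic_{j+1},\,1+v_ib_j]$ by the map $u\mapsto e_{j-1}-K(u)$.

This map vanishes between the largest label of length $j$ and the smallest label of length $j-1$. For $j<d$, Lemma 5 places both $1+v_ic_{j+1}$ and $c_j$ in that range. Moving the lower endpoint to $c_j$ therefore affects only the mass at zero. Splitting off $G_{j-1}$ gives
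$$\text{law of }\zeta_i\text{ under }\mu_j^0\ \doteq\ w_i\nu_{j-1}^0+\psi_{j,i}.\tag{9}$$
Here $\psi_{j,i}$ is the image, by the same map, of $w_i\,du$ on $(b_{j-1},1+v_ib_j]$, together with $(1,c_d]$ when $j=d$. The choice of $b_j$ ensures that $b_{j-1}\le1+v_ib_j$.

We shall construct measures such that $\nu_d=\delta_{(k-2)D_{d-1}}$, the marginals of $\mu_1$ are those of $\mu_1^0$, and
$$\text{law of }\zeta_i\text{ under }\mu_j\ \doteq\ w_i\nu_{j-1}+\psi_{j,i}\qquad(2\le j\le d).\tag{10}$$
At level $j$, the law of $\zeta_i$ then changes by $w_i(\nu_{j-1}-\nu_{j-1}^0)$. This holds at zero as well, since both changes have mass zero. In the original coordinates, the law of $z_i$ at level $j$ changes by $w_i$ times the change in the law of $|z|+1$ at level $j-1$. Balance is therefore preserved. The choice of $\nu_d$ gives $|z|=M$ under $\pi$.

#### Step 2: the prescribed masses

Fix $2\le j\le d$ and call $U=D_{j-1}$ a *unit*. Note that $k^{j-1}=kU/2$ is a whole number of units.

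On $(b_{j-1},1+v_ib_j]$, the map $e_{j-1}-K(u)$ counts the words of length $j-1$ with label below $u$. These include all the words that are not coding. So the map takes values between $k^{j-1}-(k-2)^{j-1}\ge U$ and $kU/2$, and it equals $kU/2$ for $u>c_{j-1}$. For $j=d$, its values on $(1,c_d]$ lie in $[-(k-2)^d,0]\subset(-U,0]$. Two facts follow.

- For each slack letter, $\psi_{j,i}$ has an atom of mass $f=\gamma\lambda_j+O^*(\theta)$ at $kU/2$. The remaining atoms of $\psi_{j,1},\dots,\psi_{j,k}$ at nonzero points have total mass $O^*(\theta)$. We call them *small*.
- At a point $y\ne kU/2$, no letter carries more than half of $\sum_i\psi_{j,i}(y)$. Indeed, the two slack letters have the same measure. Their interval of integration contains that of any coding letter $i$, and $w_i\le2w_k$.

Let $m_j$ be the first moment of $\nu_j^0$. Equation (3) gives $m_d=(k-2)D_{d-1}$. For $j<d$, Lemma 5 gives
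$$m_j=\sum_{|\omega|=j}(b_j-\ell(\omega))^+=D_jv^{d-j}p_j+O^*(\theta).$$
By (3), (7) and (8), we have $p_d=1-2/k+O^*(\theta)$. Hence $\gamma\le p_j\le1-2/k+O^*(\theta)$ for all $j\in[d]$.

#### Step 3: construction from level $d$ down to level 1

We use the principle of systematic sampling [9]. If nonnegative numbers $\alpha_i$ satisfy $\max_i\alpha_i\le\frac1r\sum_i\alpha_i$, then some measure on $r$-element sets gives mass $\alpha_i$ to the sets containing $i$.

Let $F_j=D_j$ for $j<d$ and $F_d=(k-2)D_{d-1}$. We maintain the following invariant. The measure $\nu_j$ has mass $|G_j|$ and first moment $m_j$. It consists of atoms at $0$ and $F_j$, and an *irregular part* of mass $O^*(\theta)$ on $\{1,\dots,D_j-1\}$. The invariant holds for $\nu_d=\delta_{F_d}$, with no irregular part.

Given $\nu_j$ with $j\ge2$, we build $\mu_j$ from three pieces. Coordinates that are not mentioned are zero, and each piece is symmetrized over the two slack letters.

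*(a) The irregular part.* For each of its atoms $y$, write $y=cU+r$ with $0\le r<U$. Then $c\le k-1$. Using the mass of this atom, give $r$ to a coordinate $J$ drawn with probabilities $w_i/W$. Give one unit to each of $c$ other coordinates.

*(b) The small atoms.* For each location $y$, take the combined mass of the small atoms at $y$. Give $y$ to a coordinate $I$, drawn in proportion to these atoms. By Step 2, $0\le F_j-y\le(k-1)U$. Write $F_j-y=cU+r$ with $0\le r<U$.

If $r>0$, give $r$ to a coordinate $J\ne I$ with probabilities $w_i/W$. This is possible because $y\ne kU/2$ in that case, so neither $I$ nor $J$ has a point probability above $1/2$. Hall's condition $\mathbb P(I=i)+\mathbb P(J=i)\le1$ therefore holds. Finally, give one unit to each of $c$ unused coordinates. The total is $F_j$.

Let $\rho$ be the law of the nonzero remainders $r$ in (a) and (b). It contributes $w_i\rho/W$ to the law of $\zeta_i$. Define
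$$\nu_{j-1}\doteq\rho/W+P\,\delta_U,$$
where $P$ makes the first moment equal to $m_{j-1}$. Then $P=v^{d-j+1}p_{j-1}+O^*(\theta)>0$. Since $|G_{j-1}|=v^{d-j+1}+O^*(\theta)$, a nonnegative atom at zero completes the mass. At each level, the irregular mass increases by $O^*(\theta)$ and is divided by $W$. It therefore remains $O^*(\theta)$ through all $d$ levels.

*(c) The rest.* To obtain (10), each slack coordinate still needs mass $f$ at $kU/2$. Each coordinate $i$ also needs a mass $\alpha_i$ at $U$, equal to $w_iP$ minus the mass of the units it received in (a) and (b). Thus
$$\alpha_i=v^{d-j}p_{j-1}+O^*(\theta)\quad(i\le k-2),\qquad\alpha_{k-1}=\alpha_k=(1-\gamma)v^{d-j}p_{j-1}+O^*(\theta).$$
If $j<d$, we use three patterns, each of total $kU=F_j$.

- With mass $\alpha_k$, give one unit to every coordinate.
- With mass $\alpha'=\frac2k\sum_{i\le k-2}(\alpha_i-\alpha_k)$, give $kU/2$ to one slack coordinate and one unit to each of $k/2$ coding coordinates. The $k-2$ differences $\alpha_i-\alpha_k$ all equal $\gamma v^{d-j}p_{j-1}+O^*(\theta)$, and $k/2<k-2$. Systematic sampling can therefore give coordinate $i$ the mass $\alpha_i-\alpha_k$.
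- With mass $f-\alpha'/2$, give $kU/2$ to both slack coordinates. This mass is positive because $\alpha'/2\le(1-2/k)\gamma\lambda_j+O^*(\theta)$.

If $j=d$, we use two patterns, each of total $(k-2)U=F_d$. With mass $2f=O(1/d)$, give $kU/2$ to one slack coordinate and one unit to each of $k/2-2$ coding coordinates. Every coordinate then still needs mass $1-2/k+O(1/d)$ at $U$. Systematic sampling of $(k-2)$-element sets supplies it.

Now (10) holds. Summing first moments over $i$ in (9) and (10) shows that the total has first moment $m_j$. Piece (a) reproduces the irregular part of $\nu_j$, while (b) and (c) produce only the total $F_j$. So the mass at $F_j$ is the one prescribed by $\nu_j$. Adding the mass $\nu_j(0)$ at $\zeta=0$ completes $\mu_j$.

At level 1, the measure $\nu_1$ is supported on $\{0,1,2\}$. Set $\zeta_i=1$ on that many slack coordinates, chosen symmetrically. Each slack coordinate then equals $1$ with mass $m_1/2$, and the coding coordinates vanish. These are the marginals of $\mu_1^0$.

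On the support of the resulting measure, $|z|\le M$ and
$$0\le z_i\le e_{d-1}+(k-2)^d\le\tfrac3{10}k^d\le M/2 .$$
Lemmas 1 and 4 now prove Proposition 6. ∎

## 4 Counting and computational complexity

### 4.1 From matchings to words

For a coding word $\omega=i_1\cdots i_d$, define
$$\sigma(\omega)=\sum_{j=1}^da_{i_{d+1-j}}\,(1-v^{-j}).$$
Expanding (2) to first order in $\theta$ gives
$$s_\omega=\lambda_0+\frac{v^{d+1}}{v-1}\,\theta\,\sigma(\omega)+O^*(\theta^2).\tag{11}$$
The weight of a letter in $\sigma$ depends on its position. This is why three letters suffice to encode a graph.

**Lemma 7.** *Let $b$ be the numerator of $v$ in lowest terms. Consider a bipartite graph with equal sides, and any $d$ exceeding a fixed polynomial in its size. In time polynomial in $d$, one can compute $a_3\in(0,1)$ and $\tau$ such that, with $a_1=0$ and $a_2=1$, the number of perfect matchings equals*
$$\#\{\omega\in\{1,2,3\}^d:\sigma(\omega)=\tau\}.$$
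*Moreover, $\tau$ and all $\sigma(\omega)$ with $\omega\in\{1,2,3\}^d$ are integer multiples of $\Delta=b^{-2d}$.*

The proof is in Appendix B.3.

### 4.2 From approximate strategies to comparisons

The fourth letter sets a threshold. Let $\omega^*=1^{d-1}4$ be the word made of $d-1$ ones followed by a four, and put
$$N^*=s_{\omega^*}=\lambda_0+\theta a_4v^d .$$
Optimal strategies need not be unique. Nevertheless, every nearly optimal strategy reveals on which side of $N^*$ the number $N$ lies, provided the two are not too close. It does so through the event
$$\mathcal E=\{|z|<M,\ z_4>e_{d-2}\}.$$

**Lemma 8.** *Under the hypothesis of Proposition 6, let $\mathbb P$ be an $\varepsilon$-optimal strategy of $A$ in the deficit game. If $N\le N^*$, then $\mathbb P(\mathcal E)=O^*(\varepsilon)$. In all cases,*
$$N\,\mathbb P(\mathcal E)\ge w_{\omega^*}(N-N^*)-O^*(\varepsilon).$$

*Proof.* Let $\mu=N\mathbb P$. By Proposition 6, $\int g_{t,i}\,d\mu\ge1-N\varepsilon$ for all $(t,i)$. By (4) and (5),
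$$\int\mathrm{ex}\,d\mu+\sum_{t,i}\beta_{t,i}\Big(\int g_{t,i}\,d\mu-1\Big)=0 .$$
The numbers $N$, $\sum\beta_{t,i}$ and $1/\beta_{t,i}$ are all $O^*(1)$, and $\mathrm{ex}\ge0$. Hence $\int\mathrm{ex}\,d\mu=O^*(\varepsilon)$, and
$$\mu(|z|\ge t)-v_i\mu(z_i>t)=1+O^*(\varepsilon)\qquad(0\le t\le M,\ i\in[k]).\tag{12}$$

Suppose that $z$ selects a pair and omits a cheaper one. Exchanging the two shows that $\mathrm{ex}(z)$ is at least the difference of their prices. Similarly, selecting a pair with $t\ge L$ forces $\mathrm{ex}(z)\ge1/W-1$.

For $|\omega|=j<d$, we have $q(\omega)=\sum_{|\omega'|=d-j}w_{\omega'}q(\omega\omega')$. Each $q(\omega\omega')$ equals $W$ or $1$, and it equals $1$ if $\omega'$ consists of slack letters. Therefore
$$W^{d-j+1}+(1-W)w_k^d\le q(\omega)\le W^{d-j}.$$
By Markov's inequality, the following hold outside a set of $\mu$-mass $O^*(\varepsilon)$.

1. $z_i\le L$ for all $i$.
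2. If $0\le j\le d-2$ and $z_1>e_{j-1}$, then $|z|\ge e_j$. Indeed, $z$ selects a word of length $j+1$, and hence all shorter nonempty words.
3. If $z$ selects a leaf, then $|z|\ge L$. Indeed, a leaf costs $1$ and words of $\mathcal T$ cost at most $W$.

By item 1 and (12), both $\mu(|z|\ge L)$ and $\mu(|z|=M)$ equal $1+O^*(\varepsilon)$.

Suppose that $N\le N^*$. The word $1^{d-1}$ has the largest label of its length, so no word of length $d$ ending in $4$ belongs to $\mathcal T$. Thus $z_4>e_{d-2}$ means that $z$ selects a leaf. By item 3,
$$\mu(\mathcal E)\le\mu(L\le|z|<M)+O^*(\varepsilon)=O^*(\varepsilon).$$

For the lower bound, start from $\mu(|z|\ge0)=\ell(\emptyset)$. Applying (12) with $i=1$ and item 2 alternately yields $\mu(|z|\ge e_{j-1})\ge\ell(1^j)-O^*(\varepsilon)$ for $j\le d-1$. One more use of (12), with $i=4$, gives $\mu(z_4>e_{d-2})\ge\ell(\omega^*)-O^*(\varepsilon)$. Subtract $\mu(|z|=M)$ and apply (2). ∎

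### 4.3 Computational complexity

Let $\mathcal G(n,\delta)$ be the class of Blotto games on $n$ battlefields with rational data such that
$$T_A\ge(n-1)T_B,\qquad\frac{v_{\max}}{\sum_iv_i}\le\frac{T_B}{T_A},\qquad v_{\max}\le(n-1+\delta)\,v_{\min}.$$
The first two conditions imply the bound $\frac n{n-1}\cdot\frac{T_B}{T_A+T_B}$ quoted in the introduction.

**Theorem 9.** *Fix an odd $n\ge7$ and $\delta>0$. Given a game in $\mathcal G(n,\delta)$ and $\varepsilon$ in binary, computing the value within $\varepsilon$ is #P-hard under polynomial-time Turing reductions.*

*Proof.* Take $k=n-1$ and a rational $v\in(k,k+\delta)$. As $d\to\infty$, the values in Section 3.1 tend to $(1,v,\dots,v)$ and $T_A$ tends to $k$. Since $v/(1+kv)<1/k$, these games belong to $\mathcal G(n,\delta)$ for large $d$.

Counting the perfect matchings of a bipartite graph is #P-hard [16]. Apply Lemma 7, and assume that $0\le\tau\le d$, since otherwise the count is zero. Define
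$$\Gamma(x)=\sum_{\omega\in\{1,2,3\}^d}(x-\sigma(\omega))^+ .$$
The count equals $(\Gamma(\tau+\Delta)-2\Gamma(\tau)+\Gamma(\tau-\Delta))/\Delta$. It thus suffices to compute $\Gamma(x)$ when $x\in(0,d+1]$ is a multiple of $\Delta$.

Set $a_4=\dots=a_{k-2}=xv/(v-1)$, so that $\sigma(\omega^*)=x$. A word of length $d$ containing a letter $i\ge4$ has $s_\omega\ge N^*$. By (2) and (11),
$$H^*:=H(N^*)=\sum_{\omega\in\{1,2,3\}^d}w_\omega(N^*-s_\omega)^+=\frac{v\theta}{v-1}\,\Gamma(x)+O^*(\theta^2).$$
In particular, $H^*$ lies in $[0,4^d\theta]$ and does not depend on $\gamma$. Knowing $H^*$ within $3\theta^2$ determines $\Gamma(x)$ within $O^*(\theta)<\Delta/2$, and hence exactly.

We use $\gamma$ to compare $H^*$ with a guess $h\in[0,4^d\theta]$. The function
$$\gamma\mapsto\Lambda(N^*)-(1-W)h-(M+1)$$
is computable in polynomial time and has Lipschitz constant $O^*(1)$. By (6) and (8), it changes sign on $[\frac1{2d},\frac1d]$. Bisection finds a rational $\gamma$ with $O(d^2)$ bits at which its absolute value is at most $\theta^3$. For the resulting game, (7) gives
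$$\big|\Phi(N^*)-(M+1)-(1-W)(h-H^*)\big|\le\theta^3 .$$
On $[1,\lambda_0+1]$, the slope of $\Phi$ lies in $[W^{d+1},1]$. The solution of (3) therefore satisfies $N=\lambda_0+O^*(\theta)$, and Proposition 6 applies. With $\kappa=(1-k/v)/2$, we also obtain
$$H^*\ge h+\theta^2\ \Rightarrow\ N\ge N^*+\kappa\theta^2,\qquad H^*\le h-\theta^2\ \Rightarrow\ N\le N^*-\kappa\theta^2.\tag{13}$$
An approximation of $\mathrm{Val}=1-1/N$ within $\theta^3$ determines $N$ within $O^*(\theta^3)$, which distinguishes these two cases. Either answer is acceptable when $|H^*-h|<\theta^2$. A binary search with $O(d^2)$ guesses finds $H^*$ within $3\theta^2$. ∎

**Theorem 10.** *Fix an odd $n\ge7$ and $\delta>0$. If $\mathcal G(n,\delta)$ has a fast sampler, then the polynomial hierarchy collapses to its third level.*

*Proof.* We repeat the previous reduction and use the sampler to distinguish the two cases of (13). Run it with $\varepsilon=\theta^3$, round its output by Lemma 1, and accept if $\mathcal E$ occurs. By Lemma 8, the acceptance probability is at least $C^{-d}\theta^2$ in the first case and at most $C^d\theta^3$ in the second, for some constant $C$.

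By Stockmeyer's theorem [13], the acceptance probability of a polynomial-time probabilistic machine can be approximated within a factor $2$ in deterministic polynomial time with a $\Sigma_2^p$ oracle. Comparing this estimate with $\theta^{5/2}$ distinguishes the cases. Hence $\mathsf P^{\#\mathsf P}\subseteq\mathsf P^{\Sigma_2^p}$. Toda's theorem [14] states that $\mathsf{PH}\subseteq\mathsf P^{\#\mathsf P}$, and the collapse follows. ∎

## A The tractable case

The next result shows that the thresholds in Theorem 9 are sharp. For equal values it is due to Roberson [12], and capping bids is a standard device in all-pay auctions [5].

We use the following criterion from [10], which extends a theorem of [17]. Suppose that each $Z_i$ has a distribution that is a mixture of $\delta_0$ and $\mathrm{Unif}[0,b_i]$. If $\max_ib_i\le\sum_i\mathbb EZ_i$, then the $Z_i$ can be coupled to have a constant sum.

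**Proposition 11.** *Let $n\ge2$ and $T_A\ge T_B=1$, and award ties to $A$. Suppose that $v_{\max}/\sum_iv_i\le1/(T_A+1)$ or that $v_{\max}\le(n-1)v_{\min}$. Let $U\sim\mathrm{Unif}[0,1]$.*

1. *If $T_A\le n-1$, then $\mathrm{Val}=1/t$, where $t$ is the unique solution of $\sum_i\mathbb E\min(tv_iU,1)=T_A$.*
2. *If $n-1<T_A<n$, then $\mathrm{Val}=\dfrac{2M}{(M+1)\sum_i1/v_i}$, where $M=\lceil1/(T_A-n+1)\rceil-1$.*
3. *If $T_A\ge n$, then $\mathrm{Val}=0$.*

In case 1, $t$ solves a linear or quadratic equation once it has been located among the numbers $1/v_i$.

*Proof.* In case 1, put $r_i=tv_i$, $b_i=\min(r_i,1)$ and $X_i=\min(r_iU,1)$. Then $b_i-X_i$ is uniform on $[0,b_i]$ with probability $b_i/r_i$, and zero otherwise. The sum of the means of these variables is
$$s=\sum_ib_i-T_A=\frac12\sum_i\min(r_i,1/r_i).$$

We claim that $s\ge1$. If every $r_i\le1$, then $s=T_A$. If every $r_i>1$, then $s=n-T_A$. Otherwise, suppose that exactly $j\in[n-1]$ of the $r_i$ exceed $1$. Under the first hypothesis, $b_i\ge v_i/v_{\max}$ gives $\sum_ib_i\ge T_A+1$. Under the second,
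$$2s\ge\frac j{r_{\max}}+(n-j)r_{\min}\ge2\sqrt{j(n-j)\,v_{\min}/v_{\max}}\ge2 .$$

By the criterion, the $X_i$ can be coupled to sum to $T_A$. Against this strategy, a bid $y_i\le1$ earns at most $y_i/t$. So $B$ earns at most $1/t$.

Conversely, let $Y_i$ be uniform on $[0,b_i]$ with probability $b_i/(sr_i)$, and zero otherwise. The means sum to $1$, so the $Y_i$ can be coupled to sum to $1$. Against any allocation $x$ of $A$, they earn $\sum_i(b_i-x_i)^+/(st)\ge1/t$.

In case 2, only the second hypothesis can hold. It gives $\max_i1/v_i\le\frac12\sum_i1/v_i$. By systematic sampling, we may draw a pair of battlefields that contains $i$ with probability proportional to $1/v_i$. Split $M$ between the two, uniformly among the $M+1$ integer splits. In the deficit game, battlefield $i$ then contributes $2y_i/((M+1)\sum_l1/v_l)$ against any $y$, so the payoff is the stated constant. Since the payoff is symmetric in $y$ and $z$, this strategy is optimal for both players. Lemma 1 transfers the value to the Blotto game.

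In case 3, player $A$ bids $1$ everywhere. ∎

## B Omitted proofs

### B.1 Proof of Lemma 1

Given an allocation $x$ of $A$, put $z_i=\lceil M(1-x_i)^+\rceil$. These integers sum to at least $M(n-T_A)>M-1$. Lower them until their sum is $M$. If $y$ is a strategy of the deficit game and $y_i+z_i>M$, then $y_i/M>x_i$. So the allocation $y/M$ earns at least as much against $x$ as $y$ does against $z$. Hence $B$ can guarantee the value of the deficit game.

Conversely, given $z$, let $A$ bid $1-z_i/(M+1)+\kappa$ on battlefield $i$, where $n\kappa=\frac M{M+1}-(n-T_A)$. These bids sum to $T_A$. Given an allocation $x'$ of $B$, put $y_i=(\lceil(M+1)x_i'\rceil-1)^+$. Then $\sum_iy_i\le M$. If $\kappa>0$, or if ties go to $A$, player $B$ earns something on battlefield $i$ only when $x_i'>1-z_i/(M+1)$. That inequality implies $y_i+z_i>M$. Raising $y$ to have sum $M$ only helps $B$, so $A$ can guarantee the value of the deficit game too.

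The two values are thus equal, and the map $x\mapsto z$ above preserves $\varepsilon$-optimality. ∎

### B.2 Proof of Lemma 5

The labels of words of length at most $d$ are $O^*(1)$-Lipschitz in $N$ and the $v_i$. It suffices to treat $\theta=0$ and $N=\lambda_0$, provided that part 2 holds with a margin of order $1/d$.

In that case, coding words of length $j$ have label $\lambda_j$. A slack letter at step $j$ makes the label at most $(1-\gamma)\lambda_j$, and this bound persists at later steps.

For the lower bound, $vw_i\le1$ implies that each step multiplies $\ell+\frac1{v-1}$ by at least $w_i\ge(1-\gamma)/v$. Since $(1-\gamma)^d\ge1/4$ and $v>6$, a word of length $j$ satisfies
$$\ell(\omega)+\frac1{v-1}\ge\frac14\Big(\lambda_j+\frac1{v-1}\Big)\ge\frac32\Big(\lambda_{j+1}+\frac1{v-1}\Big).$$
This proves parts 1 and 2.

Finally, let $R_j=k^j\lambda_j-S_j$. The recursion for $S_j$ and the identity $vW=k-2\gamma$ give $R_0=0$ and $R_j=WR_{j-1}+\gamma\lambda_jD_j$. Hence $R_j=D_jv^{d-j}p_j$. ∎

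### B.3 Proof of Lemma 7

Let the graph have $s$ vertices on each side and edges $1,\dots,m$, with $m\ge1$. Put $t_u=3(u+2mu^2)$ for $u\in[m]$. A nonzero difference $t_u-t_{u'}$ determines $(u,u')$. Indeed, two equal differences have values of $u-u'$ that are congruent modulo $2m$, and hence equal. Their values of $u^2-u'^2$ then agree as well.

List the pairs of distinct edges that share a vertex as $\{u_r,u_r'\}$, for $1\le r\le J$. Put $E=3t_m(J+1)$ and take $d\ge2E+t_m$. For $S\subseteq[m]$, define the polynomials
$$Q(\xi)=\xi^E+\xi^{E-1}+\sum_{r=1}^J\xi^{3t_mr}\big(\xi^{t_{u_r}}+\xi^{t_{u'_r}}\big),\qquad Y_S(\xi)=\sum_{u\in S}\xi^{E+t_u}.$$
In the product $QY_S$, the contributions of the different $r$, of $\xi^E$ and of $\xi^{E-1}$ have disjoint supports. Therefore:

- The coefficients of $QY_S$ are at most $2$. They are all at most $1$ if and only if $S$ is a matching.
- The exponents of $QY_S$ exceed $E+t_m$. They are multiples of $3$, except for the numbers $2E+t_u-1$ with $u\in S$.

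Let $R$ have coefficient $1$ on the support of $QY_{[m]}$ and $0$ elsewhere. For a polynomial $F$, write $\langle F\rangle=F(1)-F(1/v)$. Set
$$a_3=Q(1/v),\qquad\tau=\langle R\rangle-s\langle Q\rangle .$$

A word $\omega\in\{1,2,3\}^d$ corresponds to two polynomials $X,Y$ with coefficients in $\{0,1\}$ and disjoint supports in $[d]$. They mark the positions of the letters $2$ and $3$, counted from the end. Then $\sigma(\omega)=\langle X\rangle+a_3\langle Y\rangle$. Both this number and $\tau$ are integer polynomials in $1/v$ of degree at most $2d$, which proves the claim about $\Delta$.

Suppose that $\sigma(\omega)=\tau$. Then $1/v$ is a root of the integer polynomial
$$P=X+QY-R-(Y(1)-s)Q-\big(X(1)-R(1)+sQ(1)\big).$$
In degrees above $E$, this polynomial agrees with $X+QY-R$. By the rational root theorem, if $P\ne0$ then its leading coefficient is divisible by $b\ge7$. So if all coefficients of $P$ from some degree upward have absolute value at most $6$, they all vanish.

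We first show that $Y=Y_S$ for some $S$. Otherwise, let $j$ be the largest exponent of $Y$ that is not of the form $E+t_u$. Consider a degree at least $\max(E+1,E+j-1)$. There, the exponents of $Y$ of the form $E+t_u$ contribute at most $2$ to $QY$, and the others also contribute at most $2$. The coefficient of $P$ thus lies in $[-1,5]$, and so all these coefficients vanish.

It follows that $R$ contains the exponent $E+j$, and also $E+j-1$ if $j\ge2$. The case $j=1$ is impossible, since $E+1\equiv1\pmod3$. For $j\ge2$, two consecutive exponents of $R$ must be $2E+t_u-1$ and $2E+t_u$ for some $u$. This gives $j=E+t_u$, a contradiction.

With $Y=Y_S$, the same argument gives $X+QY_S=R$ in all degrees above $E$. Hence $S$ is a matching, and $X=X_0+R-QY_S$, where $X_0$ is the part of $X$ of degree at most $E$. Substituting,
$$\sigma(\omega)-\tau=\langle X_0\rangle+(s-|S|)\langle Q\rangle .$$
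Both terms are nonnegative, so $X_0=0$ and $S$ is a perfect matching.

Conversely, for a perfect matching $S$, the polynomials $X=R-QY_S$ and $Y=Y_S$ have coefficients in $\{0,1\}$ and disjoint supports in $[d]$. They define a word with $\sigma(\omega)=\tau$. The correspondence is therefore a bijection. ∎
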